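# The Complexity of a Modeling Procedure Is Twice the Entropy of the Selected Model

Claude

*Autonomous unpublished manuscript*

## Summary

The risk of least squares after model selection is an approximation error plus a term that Zhang and Shen (2015) call the complexity of the modeling procedure. They use it to quantify model selection uncertainty. We ask whether it measures uncertainty in the literal sense, that is, how randomly the selected model varies from sample to sample. For Gaussian errors and a well-conditioned design, we show that it equals twice the Shannon entropy of the selected model, up to a remainder of the order of the expected model size times a logarithm. This holds for every pool of models, every penalty and every regression function. Hence, whenever the risk dominates the model size, it is asymptotically the approximation error plus $2\sigma^2$ times the entropy. The risk formula extends to designs with more predictors than observations, to data-driven penalties and to the realized loss. For orthogonal designs the leading term of the remainder is also sharp.

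**Keywords:** Best subset selection; data perturbation; information usage; model selection uncertainty

## 1 Introduction

A model selected from data is a random object, and its randomness adds to the error of the fitted values. Zhang and Shen [14] quantify this effect by the expected squared norm of the noise projected on the selected model, in units of the error variance. They estimate this complexity, $U$, by data perturbation and use it to choose among information criteria. The randomness of a discrete variable also has a classical measure, its entropy $H$, which depends only on the selection frequencies. The purpose of this article is to determine how $U$ and $H$ are related.

Two lines of work suggest a connection. First, the worst-case price of selection is about $2\log p$ per variable among $p$ candidates [5], and the minimax risk for $k$-sparse means is about $2k\log(p/k)$ [4]. Both are twice the logarithm of a number of models, but they concern only the least favorable mean. Second, Russo and Zou [9] bound selection bias from above by mutual information. They also prove the converse closest to ours: when the largest of several independent normal variables with unit variance is reported, its mean squared error lies between $H/8-2.5$ and $10H+1.5$. That result concerns a single index, and its two constants differ by a factor of 80. We know of no counterpart for subsets selected from an arbitrary pool of correlated predictors.

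We obtain such a counterpart with the exact constant 2. The argument splits the entropy into the information that perturbed data carry about the selected model and the entropy that they leave unexplained. The first part is evaluated for a broad class of rules, including the Lasso and forward selection. The second is negligible for information criteria when the perturbation is small. No candidate model is assumed correct, and there is no condition on signal strength or on the size of the penalty.

Section 2 carries out this decomposition. The resulting risk formulas appear in Section 3, and Section 4 examines their sharpness. Section 5 lists what remains open. Proofs are collected in the Appendix.

## 2 Complexity, Entropy and Perturbed Data

### 2.1 Modeling procedure and its entropy

Let $Y=\mu+\epsilon$, where $\mu\in\mathbb R^n$ is arbitrary and $\epsilon\sim N(0,\sigma^2I)$. Let $X$ be a fixed $n\times p$ design and $\mathcal M$ any pool of subsets of $\{1,\dots,p\}$. Write $P(M)$ for the projection onto the span of the columns $X_M$, and $Q(M)=I-P(M)$. An information criterion selects
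$$\hat M=\arg\min_{M\in\mathcal M}\{\|Q(M)Y\|^2+\mathrm{pen}(M)\},\tag{1}$$
where pen is any nonrandom real function and ties are broken in a fixed order. The choice $\mathrm{pen}(M)=\lambda|M|\sigma^2$ covers AIC, BIC and RIC.

For any selection rule, the risk $R=E\|P(\hat M)Y-\mu\|^2$ satisfies
$$R=\sigma^2(B+U),\qquad B=\sigma^{-2}E\|Q(\hat M)\mu\|^2,\qquad U=\sigma^{-2}E\|P(\hat M)\epsilon\|^2 .$$
Let $\pi_M=\Pr(\hat M=M)$, and put
$$k=E|\hat M|,\qquad H=\sum_M\pi_M\log(1/\pi_M),\qquad S=B+2H .$$
We exclude the trivial case $k=0$. Remainders are expressed through
$$\Delta(x)=k\log\{13(1+x/k)\},\qquad \Gamma=k\log(e+S/k).$$
Note that $\Delta(H)\le4\Gamma$, and that $\Gamma=o(S)$ when $S/k\to\infty$.

**Example 1.** Let the predictors $x_j$ be orthonormal and the penalty zero. In Case 1 the pool has one model, so $U=k$ and $H=0$. A remainder of order $k$ is thus unavoidable. In Case 2 the pool consists of the $p$ singletons and $\mu=0$. Then $H=\log p$ and $U\sim2\log p$. In Case 3 there are two singletons and $\mu=a(x_1+x_2)$. Then $H=\log2$ and $U\le2$, whereas the generalized degrees of freedom of [13] tend to infinity with $a$, as observed in [7]. So that measure, unlike $U$, cannot track the entropy.

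One direction of the comparison needs no assumption on the rule or the design. It follows by the method of [9]. For a random vector write $\mathrm{var}(\theta)=E\|\theta-E\theta\|^2$.

**LEMMA 1.** *Let a random model $M$ and $W\sim N(0,I)$ have any joint law, with $E|M|=k$ and mutual information $J$. For any fixed vectors $\theta_M$,*
$$E\|P(M)W\|^2\le\min\{2J+\Delta(J),\ 2k+4J\},\qquad E\langle\theta_M,W\rangle\le\sqrt{2J\,\mathrm{var}(\theta_M)} .$$

Since $J\le H$, we always have $U\le2H+\Delta(H)$. The difficulty is to show that all of the entropy is paid for.

### 2.2 Information carried by the perturbed data

As in [14], let $Y^\tau=Y+\tau\epsilon^*$, where $\epsilon^*$ is an independent copy of $\epsilon$. With $\hat M$ still selected from $Y$, and $J_\tau$ the mutual information between $\hat M$ and $Y^\tau$,
$$H=J_\tau+H(\hat M\mid Y^\tau).\tag{2}$$

Call a measurable rule $\hat M=m(X'Y)$ *local* if $m(z)=m(\tilde z)$ whenever $z$ and $\tilde z$ differ only in one coordinate $j\notin m(z)\cup m(\tilde z)$. In words, a predictor that stays out of the model does not influence which others enter.

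Criterion (1) is local. More generally, so is the support of a global minimizer of $\|Y-X\beta\|^2+\mathrm{pen}(\beta)$, with a fixed order on supports for ties, because the problem restricted to $\beta_j=0$ does not involve $x_j'Y$. This includes the Lasso, SCAD and MCP. Forward selection with a fixed number of steps is also local.

- *Condition I:* $X$ has full column rank, and the condition number of $X'X$ is at most $K$.

**THEOREM 1.** *Under Condition I, every local rule satisfies, for all $\mu$ and $\tau>0$,*
$$-\Delta(J_\tau)\le 2J_\tau-\frac{U}{1+\tau^2}\le(2K+1)\,k\log(1+\tau^{-2}).$$

Thus, up to the remainders, the complexity determines the information at every perturbation size.

### 2.3 Balancing the perturbation size

The second term of (2) is large when many models are nearly tied. Information criteria have few near ties.

**LEMMA 2.** *Under Condition I, the rule (1) satisfies*
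$$H(\hat M\mid Y^\tau)\le17k+\frac{2K\tau^2}{1+\tau^2}\left(U+2\sqrt{2HB}\right).$$

A small $\tau$ improves Lemma 2 quadratically and costs only a logarithm in Theorem 1. To balance the two, suppose $U<2H$, so that $U+2\sqrt{2HB}\le2S$, and take $\tau^2=k/S$ in (2). This gives
$$2H-U\le(2K+1)k\log(1+S/k)+(34+8K)k\le45K\Gamma.\tag{3}$$
The bound is trivial if $U\ge2H$, so it holds for every criterion (1) under Condition I.

## 3 The Entropy Formula for the Risk

The next condition allows $p>n$.

- *Condition II:* There are $\delta\ge0$ and a positive definite $p\times p$ matrix $\Sigma$, with condition number at most $K$, such that
$$\beta'\Sigma\beta\le\|X\beta\|^2\le(1+\delta)\,\beta'\Sigma\beta$$
for every $\beta$ supported on the union of two models in $\mathcal M$.

Condition I implies Condition II with $\delta=0$. Suppose instead that the rows of $X$ are independent $N(0,\Sigma_0)$ and that all models have at most $s$ predictors, where $s\log(ep/s)=o(n)$. The singular value bounds of [3] and a union bound give Condition II with $\Sigma$ proportional to $\Sigma_0$ and $\delta\to0$ in probability. For the covariance $(\pm0.5)^{|i-j|}$ used in [14], one may take $K=9$.

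**THEOREM 2.** *Under Condition II, for every penalty and every $\mu$, the rule (1) satisfies*
$$-\Delta(H)\le2H-U\le135K\Gamma+2\delta S .$$
*In particular, $|R/\sigma^2-(B+2H)|\le135K\Gamma+2\delta S$.*

The correlations in $\Sigma$ affect the remainder but not the constant 2. For orthogonal designs the approximation error also drops out of the remainder.

**THEOREM 3.** *If $X'X=I$, then for every pool, penalty and $\mu$, the rule (1) satisfies*
$$|U-2H|\le k\log\{13(1+H/k)\}.$$

Theorem 3 identifies what the estimator of [14] computes. Given $Y$, that estimator is a Monte Carlo average for the complexity of a criterion (1) with mean $Y/\tau$. In an orthogonal design it therefore estimates twice the entropy of the perturbed selections, up to the stated remainder, for every dataset and every $\tau$. By contrast, the entropy of the observed frequencies in $m$ perturbed samples cannot exceed $\log m$.

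In practice the penalty is chosen from the data. Call a rule, possibly randomized, *size-adaptive* if it always returns the best-fitting model among those of the same size in $\mathcal M$. Examples are ADPC of [14], cross-validated best subset selection, and AIC or BIC with an estimated variance.

**THEOREM 4.** *Consider a sequence of problems satisfying Condition II, with $K$ bounded and $\delta\to0$. Let $\hat M$ be given by (1) or be size-adaptive. If $R/\{\sigma^2(1+k)\}\to\infty$, then*
$$R=\{1+o(1)\}\left\{E\|Q(\hat M)\mu\|^2+2\sigma^2H\right\},$$
*and moreover*
$$E\left|\,\|P(\hat M)Y-\mu\|^2-\|Q(\hat M)\mu\|^2-2\sigma^2\log(1/\pi_{\hat M})\right|=o(R).$$

The second statement concerns the sample at hand. To first order, the estimation error in the selected model is determined by how rarely that model is selected.

## 4 Examples

**Example 2 (the remainder).** Let $X'X=I$ and $\mu=0$. For all subsets with penalty $\lambda|M|\sigma^2$, predictors enter independently with probability $\Pr(\chi_1^2>\lambda)$. As $\lambda\to\infty$, Mills' ratio gives $U/k=\lambda+O(1)$ and $2H/k=\lambda+\log\lambda+O(1)$. Hence
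$$U-2H=-k\log(H/k)+O(k).$$
For $N$ disjoint models of a fixed size $k$, we have $H=\log N$, and $U$ is the expected maximum of $N$ independent $\chi_k^2$ variables. As $N\to\infty$,
$$U-2H=(k-2)\log H+O_k(1).$$
Since $k$ may be large, the coefficient 1 of $k\log(H/k)$ in Theorem 3 cannot be lowered on either side.

**Example 3 (the design).** Let unit predictors have a common correlation $\rho\in(0,1)$, let $\mu=0$, and select the best singleton. Then $H=\log p$, but $U\sim2(1-\rho)\log p$. Condition II holds with $\Sigma=(1-\rho)I$ and $\delta=2\rho/(1-\rho)$, and $2H-U\sim\delta S/(2+\delta)$. Thus the formula fails without a design condition, and the term $\delta S$ has the correct order for small $\delta$.

**Example 4 (the rule).** In Case 2 of Example 1, select the predictor that fits worst. This rule is local and has $H=\log p$, but $U\to0$. Locality therefore suffices for Theorem 1 but not for Theorem 2.

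## 5 Discussion

For the procedures and designs studied here, the complexity of [14] measures the randomness of the selected model, at a price of $2\sigma^2$ per nat. The formula is informative when the risk is large relative to the model size. The numerical constants in the remainders have not been optimized.

Three questions remain open. We do not know whether $B$ can be removed from the logarithm in (3) for nonorthogonal designs, or whether the dependence on $K$ can be made logarithmic. The proofs also rely on Gaussian errors, and the corresponding law for other error distributions is undetermined.

## Appendix: Proofs

Throughout, $\sigma=1$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $h$ for the binary entropy. We use the following standard facts; see [2] for (F1) and (F2).

**(F1)** $E_\rho f\le \mathrm{KL}(\rho\|\nu)+\log E_\nu e^f$. In particular, the mean of a standard normal variable, conditional on an event of probability $r$, has square at most $2\log(1/r)$.

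**(F2)** A vector $\xi$ with law $\rho$ can be coupled with $W\sim N(0,I)$ so that $E\|\xi-W\|^2\le2\,\mathrm{KL}(\rho\|N(0,I))$ [10].

**(F3)** If centered Gaussian families satisfy $E(\xi_i-\xi_j)^2\le E(\eta_i-\eta_j)^2$ for all $i,j$, then $E\sup_i(\xi_i+c_i)\le E\sup_i(\eta_i+c_i)$ for any constants $c_i$ [12].

**(F4)** $\bar\Phi(x)\ge2\varphi(x)/(x+\sqrt{x^2+4})\ge\varphi(x)/\sqrt{x^2+2}$ for $x\ge0$.

Under Condition I we rescale $X$ so that $I\preceq X'X\preceq KI$. We also put
$$t=(1+\tau^2)^{-1},\qquad \tilde\epsilon=\sqrt t\,\epsilon+\sqrt{1-t}\,\epsilon^*=\sqrt t\,(Y^\tau-\mu)\sim N(0,I).$$

### Proof of Lemma 1

Let $u=E\|P(M)W\|^2$. The first claim is trivial if $u\le k$, so let $y=u/k>1$. Apply (F1), with $\nu$ the product of the marginals, to
$$f=\tfrac\alpha2\|P(M)W\|^2+\tfrac{|M|}2\log(1-\alpha),\qquad \alpha=1-1/y .$$
This gives $y-1-\log y\le2J/k$. Since $\log y\le2(\sqrt y-1)$, we get $(\sqrt y-1)^2\le2J/k$, and so $y\le2+4J/k$. Consequently
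$$u-2J\le k+k\log y\le\Delta(J).\tag{4}$$
For the second claim take $f=a\langle\theta_M-E\theta_M,W\rangle-a^2\|\theta_M-E\theta_M\|^2/2$ and optimize over $a>0$. ∎

### Proof of Theorem 1

Since $E\|P(\hat M)\tilde\epsilon\|^2=tU+(1-t)k$, the left inequality follows from Lemma 1.

For the right inequality, let $(W_s)$ be a Brownian motion in $\mathbb R^n$ with $W_1=\epsilon$. The pair $(\epsilon,W_t)$ has the law of $(\epsilon,\sqrt t\,\tilde\epsilon)$, so $J_\tau$ is the mutual information between $\hat M$ and $W_t$. For $\pi_M>0$ and $s<1$, the function $p_M(s,w)=\Pr(\hat M=M\mid W_s=w)$ is smooth and positive, and $p_M(s,W_s)$ is a martingale. Itô's formula for $\sum_Mp_M\log p_M$ gives Föllmer's representation (see [8]):
$$2J_\tau=\int_0^tE\|v_s\|^2ds,\qquad v_s=\nabla_w\log p_{\hat M}(s,W_s)=\frac{E(\epsilon-W_s\mid \hat M,W_s)}{1-s}.\tag{5}$$

*The component inside the model.* Write $W_s=s\epsilon+\sqrt{s(1-s)}\,Z$, with $Z$ standard normal and independent of $\epsilon$. By Jensen's inequality,
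$$E\|P(\hat M)v_s\|^2\le\frac{E\|P(\hat M)(\epsilon-W_s)\|^2}{(1-s)^2}=U+\frac{ks}{1-s}.\tag{6}$$

*The component outside the model.* Fix $s$. Then $p_M(s,w)=q_M(X'\mu+X'w)$, where
$$q_M(y)=\Pr\{m(y+\sqrt{1-s}\,\zeta)=M\},\qquad \zeta\sim N(0,X'X).$$
Thus $\nabla_wp_M=X\nabla q_M$. Because $Q(M)$ annihilates the columns in $M$,
$$\|Q(M)\nabla_wp_M\|^2\le K\sum_{j\notin M}(\partial_jq_M)^2.\tag{7}$$

Fix $j$ and $y$. Since $X'X\succeq I$, we may write $\zeta=\zeta_0+Ne_j$, where $e_j$ is the $j$th unit vector and $N\sim N(0,1)$ is independent of $\zeta_0$. Given $\zeta_0$, let $r$ be the probability that $j$ is not selected, and let $b$ be the mean of $N$ on that event. By locality, a single model $M(\zeta_0)$ is selected throughout that event. For $M\not\ni j$, differentiation of the density of $N$ gives
$$q_M=E[r\,1\{M(\zeta_0)=M\}],\qquad \sqrt{1-s}\,\partial_jq_M=E[rb\,1\{M(\zeta_0)=M\}].$$
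By the Cauchy–Schwarz inequality and (F1),
$$(1-s)\sum_{M\not\ni j}\frac{(\partial_jq_M)^2}{q_M}\le E(rb^2)\le2E\{r\log(1/r)\}\le2E(1-r)=2\sum_{M\ni j}q_M .$$
Sum over $j$, average over $W_s$ and use (7) to obtain
$$E\|Q(\hat M)v_s\|^2\le2Kk/(1-s).$$
Together with (5) and (6), this yields $2J_\tau\le tU+(2K+1)k\log\{1/(1-t)\}$. ∎

### Proof of Lemma 2

We treat the more general rule that maximizes
$$f_M(\epsilon)=\tfrac12\|P(M)\epsilon\|^2+\langle\theta_M,\epsilon\rangle+c_M,\tag{8}$$
where $\theta_M$ lies in the span of $X_M$, the $c_M$ are constants, and $B$ is any upper bound for $\mathrm{var}(\theta_{\hat M})$. Criterion (1) is the case $\theta_M=P(M)\mu$. As a function of $z=X'\epsilon$, $f_M$ depends only on $z_M$, so the rule is local. Hence (3) will hold for (8) as well.

*Step 1.* Let $L$ be a real function with $L''\ge4$, let $N\sim N(0,1)$, and put $r=1/(1+e^{-L(N)})$. We claim that
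$$E\,h(r)\le17\,Er.\tag{9}$$
Let $d$ be the distance from $0$ to $\{L\ge0\}$. By convexity this set contains $[d,\infty)$ or $(-\infty,-d]$, so $Er\ge\bar\Phi(d)/2$. The region $|N|\ge d$ contributes at most $2\log2\cdot\bar\Phi(d)$ to $Eh(r)$.

For $|x|<d$, convexity of $L(x)-2x^2$ and $L(\pm d)\le0$ give $L(x)\le-2(d^2-x^2)$. Also $h(r)\le(1+|L|)e^{-|L|}\le1.22e^{-|L|/2}$. By (F4), the region $|N|<d$ contributes at most
$$1.22\,\varphi(d)\int_{-d}^de^{-d(d-|x|)/2}dx\le2.44\,\varphi(d)\min(d,2/d)\le7\,\bar\Phi(d).$$
The total is less than $8.5\,\bar\Phi(d)$, which proves (9).

*Step 2.* Define a law on the pool by
$$G_M(w)=\exp\{4Kf_M(w)-17|M|\}/\mathcal Z(w),$$
where $\mathcal Z(w)$ is the normalizing constant. Let $r_j=\sum_{M\ni j}G_M$. The entropy of $G$ is at most $\sum_jh(r_j)$, so
$$\log\mathcal Z\le4K\max_Mf_M+\sum_j\{h(r_j)-17r_j\}.$$
If $j$ belongs to all models or to none, then $h(r_j)=0$. Otherwise, condition on $z_{-j}$. The terms with $M\not\ni j$ do not depend on $z_j$. For $M\ni j$,
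$$\partial^2f_M/\partial z_j^2=\{(X_M'X_M)^{-1}\}_{jj}\ge1/K .$$
Hence the logit of $r_j$ has second derivative at least $4$ in $z_j$. The conditional law of $z_j$ is normal with variance at least $1$, so (9) applies after standardization. Therefore
$$E\log\mathcal Z(\epsilon)\le4K\,Ef_{\hat M}(\epsilon).\tag{10}$$
For sums of independent perturbations, bounds of this type are known; see [1, 6].

*Step 3.* Conditional entropy is at most cross-entropy, and $\tilde\epsilon$ has the law of $\epsilon$. By (10),
$$H(\hat M\mid Y^\tau)\le-E\log G_{\hat M}(\tilde\epsilon)\le17k+4K\,E\{f_{\hat M}(\epsilon)-f_{\hat M}(\tilde\epsilon)\}.$$
The last expectation equals $(1-t)(U-k)/2+(1-\sqrt t)E\langle\theta_{\hat M},\epsilon\rangle$. By Lemma 1 it is at most $(1-t)(U/2+\sqrt{2HB})$. ∎

### Proof of Theorem 2

The left inequality is Lemma 1. For the right one, we transfer (3) from the design $A=\Sigma^{1/2}$ while holding the selection frequencies fixed.

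*Step 1.* Let $\pi$ be any law on the pool, with associated $k,H,B,S$ and $\Gamma$, and discard the models of probability zero. Write $P(M)\mu=X\beta_M$ with $\beta_M$ supported on $M$. For $a\ge0$ and $W$ standard normal, define
$$f_M^a(w)=\tfrac a2\|P(M)w\|^2+\langle X\beta_M,w\rangle,$$
$$V_X(a)=\inf_\psi\Big[E\max_M\{f_M^a(W)-\psi_M\}+\sum_M\pi_M\psi_M\Big].$$
Define $V_A(a)$ in the same way, with the same $\beta_M$, using $A$ and its projections $P_A(M)$. These are dual values of transport problems [11]. We need three properties, stated for $X$ and equally valid for $A$.

(i) Every coupling of $W$ with $M\sim\pi$ satisfies $Ef_M^a(W)\le V_X(a)$.

(ii) Equality holds if $M$ maximizes $f_M^a(W)-\psi_M$ for some $\psi$.

(iii) For $a>0$, such a maximizing rule with law $\pi$ exists.

The first two follow from the definition. For (iii), the bracket is unchanged by adding a constant to $\psi$, and it is at least $\min_MEf_M^a+\sum_M\pi_M(\psi_M-\min\psi)$. So its minimum is attained. Distinct models have distinct projections by Condition II, so ties have probability zero. The derivative in $\psi_M$ is then $\pi_M-\Pr(M\text{ is the maximizer})$, and it vanishes at the minimum.

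*Step 2.* For $0<a\le1$, let $U_a$ be the complexity of the rule in (iii) for the design $A$. This rule has the form (8) with $\theta_M=A\beta_M/a$. Condition II, applied to two independent draws from $\pi$, gives $\mathrm{var}(A\beta_M)\le\mathrm{var}(X\beta_M)\le B$. By (3) with $B/a^2$ in place of $B$,
$$U_a\ge2H-45K\{\Gamma+2k\log(1/a)\}.$$
By (i) and (ii), $U_a/2$ is a subgradient of $V_A$ at $a$. Also, $V_A$ is Lipschitz on $[0,1]$. With $\alpha=1/(1+\delta)$, integration gives
$$2\{V_A(\alpha)-V_A(0)\}=\int_0^\alpha U_a\,da\ge2\alpha H-135K\Gamma.\tag{11}$$
By (ii) and Lemma 1, $V_A(a)\le ap/2+\sqrt{2HB}$. Hence $V_A(0)\le\sqrt{2HB}\le S/2$.

*Step 3.* With $\gamma$ ranging over a countable dense set of vectors supported on $M$,
$$f_M^1(w)=\sup_\gamma\{\langle X(\beta_M+\gamma),w\rangle-\tfrac12\|X\gamma\|^2\}.$$
The difference of two vectors of the form $\beta_M+\gamma$ is supported on a union of two models. So (F3) and the lower bound in Condition II allow $X$ to be replaced by $A$ in the inner product, without increasing the expected maximum. Since $\|X\gamma\|^2\le\|A\gamma\|^2/\alpha$, we obtain $V_X(1)\ge V_A(\alpha)$. Similarly, (F3) and the upper bound give $V_X(0)\le\sqrt{1+\delta}\,V_A(0)$.

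Now $2(1-\alpha)H\le\delta S$ and $2(\sqrt{1+\delta}-1)V_A(0)\le\delta S/2$. By (11), for every law $\pi$,
$$2\{V_X(1)-V_X(0)\}\ge2H-135K\Gamma-2\delta S.\tag{12}$$

Finally, let $\pi$ be the law of the rule (1). By (ii) and (i),
$$V_X(1)=U/2+E\langle X\beta_{\hat M},\epsilon\rangle\le U/2+V_X(0),$$
and the theorem follows from (12). ∎

### Proof of Theorem 3

In view of Lemma 1, we may assume $U\le2H$. The coordinates of $z=X'Y$ are independent and determine $\hat M$. The chain rule for mutual information therefore gives $H\le\sum_jH(\hat M\mid z_{-j})$.

Let $u_j$ be the upper tail probability of $z_j^2$ under its own law, so that $u_j$ is uniform on $(0,1)$. Given $z_{-j}$, the best model containing $j$ and the best model omitting it are both fixed. Almost surely, the former is selected exactly when $u_j<r$, for some $r=r(z_{-j})\in[0,1]$. Since $h(r)\le r\log(1/r)+r=\int_0^r\log(1/u)\,du$,
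$$H\le E\sum_{j\in\hat M}\log(1/u_j).$$
Put $\xi_j=x_j'\epsilon$. Whatever the mean of $z_j$, we have $u_j\ge\bar\Phi(|\xi_j|)$. By (F4),
$$2\log(1/u_j)\le\xi_j^2+\log\{6.5(\xi_j^2+2)\}.$$
Jensen's inequality now gives $2H\le U+k\log\{6.5(U/k+2)\}\le U+\Delta(H)$. ∎

### Proof of Theorem 4

Lemma 1 gives $R\le2S+2k$. Hence $S/(1+k)\to\infty$ and $\Gamma=o(S)$. It also gives $U-2H\le o(S)$. The first assertion thus reduces to $2H-U\le o(S)$, which for the rule (1) follows from Theorem 2.

Let $\hat M$ be size-adaptive and $D=|\hat M|$. Condition on $D=d$, and mark conditional quantities by the subscript $d$. Let $V_X$ refer to the conditional law of $\hat M$. The conditional law of $\epsilon$ has divergence at most $\ell_d=\log\{1/\Pr(D=d)\}$ from $N(0,I)$. By (F2), couple it with a standard normal $W$ so that $E_d\|\epsilon-W\|^2\le2\ell_d$. Let $M^*=M^*(W)$ be the rule in (iii) for $a=1$, and put
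$$g_M(w)=f_M^1(w)-\langle\mu,w\rangle=\tfrac12\|P(M)w\|^2-\langle Q(M)\mu,w\rangle .$$

Among models of size $d$, $\hat M$ maximizes $g_M(\epsilon)-\|Q(M)\mu\|^2/2$. Since $M^*$ has the same law as $\hat M$, it follows that $E_dg_{\hat M}(\epsilon)\ge E_dg_{M^*}(\epsilon)$. Each $g_M$ is convex, and Lemma 1 gives $E_d\|\nabla g_{M^*}(W)\|^2\le2S_d+2d$. Therefore
$$E_d\,g_{\hat M}(\epsilon)\ge V_X(1)-2\sqrt{\ell_d(S_d+d)} .$$
By (i), $-E_d\langle Q(\hat M)\mu,\epsilon\rangle\le V_X(0)+\sqrt{2\ell_dB_d}$. Subtracting and using (12),
$$U_d\ge2H_d-135K\Gamma_d-2\delta S_d-7\sqrt{\ell_d(S_d+d)} .$$
For $d=0$ this is trivial, with $\Gamma_0=0$.

Now average over $d$. The averages of $\ell_d$ and $H_d$ are $H(D)$ and $H-H(D)$, and that of $S_d$ is at most $S$. The function $k\log(e+S/k)$ is jointly concave and increasing in $S$. Hence
$$2H-U\le135K\Gamma+2\delta S+2H(D)+7\sqrt{H(D)(S+k)} .$$
The geometric law maximizes entropy for a given mean, so $H(D)\le1+\log(1+k)=o(S)$. This proves the first assertion.

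The variable inside the absolute value in the second assertion is
$$T=\|P(\hat M)\epsilon\|^2-2\log(1/\pi_{\hat M}),$$
and $ET=U-2H=o(S)$. Since $E|T|=2ET_+-ET$, it suffices to show $ET_+=o(S)$. If $U\le k$, then $ET_+\le k$. Otherwise put
$$T_1=T-(k/U)\|P(\hat M)\epsilon\|^2-|\hat M|\log(U/k).$$
Bounding $e^{T_1/2}$ by a sum over all models and using the $\chi^2$ moment generating function gives $Ee^{T_1/2}\le\sum_M\pi_M=1$. Thus $E(T_1)_+\le1$. By (4),
$$ET_+\le1+k+k\log(U/k)\le1+\Delta(H)=o(S).\qquad∎$$
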